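# Statistical Compressive Sensing of Gaussian Models in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical compressive sensing (SCS) of a Gaussian signal is shown to be as accurate as denoising, in every norm. With $M$ Gaussian or Bernoulli measurements, the average error of the optimal linear decoder is at most $1+\varepsilon$ times that of a Wiener filter with $(1-\varepsilon)M$ degrees of freedom. The failure probability is $3e^{-cM}$, where $c$ does not depend on the dimension, the covariance or the norm. For Gaussian matrices, a matching lower bound holds for every covariance and every norm. As a consequence, the asymptotically optimal constant of instance optimality is determined in $\ell_p$ for all $p\ge1$, and it is finite exactly when $p\le2$. In $\ell_1$, the constant of order $\sqrt k$ obtained by Yu and Sapiro is replaced by $3\sqrt3/4+o(1)$ with $2k$ measurements, and their hypothesis on the decay of the error is removed. No sensing matrix chosen without knowledge of the model has a smaller constant.

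**Keywords:** Compressive sensing, Gaussian models, instance optimality, universality

## 1. Introduction

In compressive sensing (CS), a signal $x\in\mathbb R^N$ is observed through $y=\Phi x\in\mathbb R^M$ and estimated by a decoder $\Delta$. The pair $(\Phi,\Delta)$ is called instance optimal when its error is at most a constant times the best $k$-term approximation error [5]. SCS, proposed by Yu and Sapiro [18, 19], draws $x$ from a known distribution and asks for this guarantee on average, in a prescribed norm $\|\cdot\|_X$.

Their main theorem concerns Gaussian signals and Gaussian or Bernoulli matrices with $O(k)$ rows. With probability at least $1-2Ne^{-cM}$, it gives instance optimality in $\ell_1$ with the constant
$$C_0=2\Big(1+\sqrt k\,\frac{1+\delta}{1-\delta}\Big),$$
where $\delta$ is a restricted isometry constant. It assumes that the mean absolute error decreases along the principal components, a property checked only by simulation.

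The mean square error (MSE) is now well understood. For Gaussian matrices it equals the squared error of the randomized SVD, so the constant $1+k/(M-k-1)$ follows from [10]. Epperly and Webber [8] refined this constant and proved it minimax optimal. Ridge-type approximations of the mean error covariance are given in [6, 7] when the stable rank exceeds $M$. Dimension-free approximations of quadratic functionals are given in [3, 4]. Posterior sampling handles general priors in $\ell_2$, up to unspecified constants [12]. The idea that random measurements act like white noise is classical in the proportional limit [9]. Han and Xu [11] establish it for Lipschitz functionals and weighted $\ell_q$ risks of ridgeless regression, with $N$ comparable to $M$ and under conditions on the spectrum.

The present paper proves this equivalence for an arbitrary norm, with no condition on $N$ or on the spectrum, and with exponentially small failure probability. Section 2 defines the denoising benchmark. Section 3 states the upper bound, and Section 4 proves it. Section 5 computes the exact law of the error for Gaussian matrices and derives the matching lower bound. Section 6 returns to the theorem of Yu and Sapiro and finds its optimal constant. As in their analysis, the signal follows a single Gaussian model; identifying the component of a mixture is not addressed.

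Throughout, $x\sim\mathcal N(0,S)$ is independent of $\Phi$, and $M\le N$. The covariance $S$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N>0$ and need not be diagonal. The projector onto the first $k$ principal components is $P_k$, and
$$\sigma_k(\{x\})_X^q=E\|x-P_kx\|_X^q .$$
The norms $\|\cdot\|_p$ are taken in the principal component (PCA) basis. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|Q\|$ for the operator norm, and $\xi$ for a standard Gaussian vector.

## 2. Optimal Decoder and a Denoising Benchmark

The conditional mean is the linear decoder $\Delta(y)=S\Phi^T(\Phi S\Phi^T)^\dagger y$. Given $\Phi$, its error $\eta=x-\Delta(\Phi x)$ is independent of $y$ and is centered Gaussian with covariance
$$\Sigma_\eta=S-S\Phi^T(\Phi S\Phi^T)^\dagger\Phi S .$$
Since $S^{-1/2}\Sigma_\eta S^{-1/2}$ is the orthogonal projector onto $\mathrm{Null}(\Phi S^{1/2})$,
$$v^T\Sigma_\eta v=\max_{u\in\mathrm{Null}(\Phi)}\big(2v^Tu-u^TS^{-1}u\big).\tag{1}$$

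We use two standard facts about a centered Gaussian vector $\zeta$ and a seminorm $\|\cdot\|_X$.

* **(A)** The probability $\Pr(\|\zeta\|_X>r)$ does not decrease when $\zeta$ is translated, or when its covariance increases in the positive semidefinite order [1]. In particular, $\Delta$ is optimal in every norm.
* **(B)** For $q\ge1$, $E\|\zeta\|_X^{2q}\le K_q(E\|\zeta\|_X^q)^2$, where $K_q$ depends only on $q$ [13, Ch. 3].

**Definition 1.** For real $0<m<N$, let $\gamma_m>0$ solve
$$\sum_{i=1}^N\frac{\lambda_i}{\lambda_i+\gamma_m}=m .$$
Put $\Gamma_m=(S^{-1}+\gamma_m^{-1}I)^{-1}$ and let $\zeta_m\sim\mathcal N(0,\Gamma_m)$.

Thus $\zeta_m$ is the error of the Wiener filter when all of $x$ is observed in white noise of variance $\gamma_m$. This filter has trace $m$, its number of degrees of freedom.

**Definition 2.** A random matrix is *$\beta$-admissible* if its entries are independent, with mean zero, variance one and sixth moment at most $\beta$.

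Gaussian and Bernoulli ($\pm1$) matrices are admissible. Rescaling $\Phi$ does not change $\eta$.

## 3. Performance of Gaussian SCS: the Main Bound

**Theorem 1.** *Let $0<\varepsilon<1$, $q\ge1$ and $\beta\ge1$. There is $c=c(\varepsilon,q,\beta)>0$ with the following property. Fix any $N$, $S$ and norm $\|\cdot\|_X$. Let $\Phi$ be a $\beta$-admissible $M\times N$ matrix, and let $m=(1-\varepsilon)M$. With probability at least $1-3e^{-cM}$ over $\Phi$,*
$$\big(E_x\|x-\Delta(\Phi x)\|_X^q\big)^{1/q}\le(1+\varepsilon)\big(E\|\zeta_m\|_X^q\big)^{1/q}.\tag{2}$$

The two obvious routes to (2) fail.

* Knowing $E\Sigma_\eta$ does not control a general norm. The random covariance $Ne_ie_i^T$, with $i$ uniform, has mean $I$. Yet it gives an expected $\ell_\infty$ norm of order $\sqrt N$, rather than $\sqrt{\log N}$.
* The matrix inequality $\Sigma_\eta\preceq(1+\varepsilon)^2\Gamma_m$ is false. For $S=I$ and $M=N/2$, we have $\|\Sigma_\eta\|=1$, whereas $\Gamma_m\approx I/2$.

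Theorem 1 gives a $k$-term bound in every norm.

**Corollary 1.** *For $k<m$, with probability at least $1-3e^{-cM}$,*
$$E_x\|\eta\|_X\le(1+\varepsilon)\Big(\sigma_k(\{x\})_X+\sqrt{\tfrac{\sigma_k(\{x\})_2^2}{m-k}}\;E\|P_k\xi\|_X\Big).$$

*Proof.* Definition 1 gives $m-k\le\sum_{i>k}\lambda_i/\gamma_m$ and $\Gamma_m\preceq\gamma_mP_k+S(I-P_k)$. Apply (2) with $q=1$, then (A) and the triangle inequality. ∎

## 4. Performance Bounds in an Arbitrary Norm

Fix the norm and $q$. For $Q\succeq0$, write
$$F(Q)=E\|Q^{1/2}\xi\|_X^q .$$
This functional is monotone by (A), and it is homogeneous of degree $q/2$. The trace is the special case of the Euclidean norm with $q=2$.

The proof starts from the white noise observation and exchanges it for the measurements, one row at a time. This scheme comes from the barrier method [2, 17] and from the martingale interpolation of [3, 4], where it is applied to traces. The new ingredient is Lemma 1, which performs the exchange for $F$.

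### 4.1. From White Noise to One Measurement

**Lemma 1.** *Let $\delta,\kappa\in(0,1/2)$ and $n\ge1$. Let $Q\succ0$ satisfy $\|Q\|\le1/\kappa$ and $\operatorname{tr}Q\le(1-2\delta)n$. For a row $\varphi$ of a $\beta$-admissible matrix, set*
$$Q^\varphi=Q-\mathbf 1\{\varphi^TQ\varphi\le(1-\delta)n\}\,\frac{Q\varphi\varphi^TQ}{n},\qquad Q^\circ=\Big(Q^{-1}+\frac In\Big)^{-1}.$$
*Then $Y=F(Q)-F(Q^\varphi)$ is nonnegative, and*
$$EY^2\le\frac{K}{n^2}F(Q)^2,\qquad EY\ge F(Q)-F(Q^\circ)-\frac{K}{n^{4/3}}F(Q),\tag{3}$$
*where $K$ depends only on $\delta,\kappa,\beta,q$.*

*Proof.* The symbol $\lesssim$ hides constants depending only on these four parameters. Put
$$z=Q^{1/2}\varphi,\qquad \mathcal E=\{|z|^2\le(1-\delta)n\},\qquad w=\mathbf 1_{\mathcal E}\,z/\sqrt n .$$
Then $Q^\varphi=Q^{1/2}(I-ww^T)Q^{1/2}$ and $|w|^2\le1-\delta$. In particular $Y\ge0$. Primes will denote independent copies.

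*Step 1: moments.* Rosenthal's inequality gives $E\langle\varphi,v\rangle^6\lesssim|v|^6$. For $D\succeq0$, diagonalization and Minkowski's inequality then give $E(\varphi^TD\varphi)^3\lesssim(\operatorname{tr}D)^3$. Direct expansion gives $\operatorname{Var}(\varphi^TD\varphi)\lesssim\operatorname{tr}D^2$. Since $\operatorname{tr}Q^2\lesssim n$, it follows that
$$\Pr(\mathcal E^c)\lesssim n^{-1},\qquad E\langle z,z'\rangle^6\lesssim E(\varphi^TQ^2\varphi)^3\lesssim n^3.\tag{4}$$

*Step 2: convexity.* Let $\nu(v)=\|Q^{1/2}v\|_X$ and $g=\nu^q$, so that $Eg(\xi)=F(Q)$. Let $T_j$ be the $j$-th derivative tensor at $0$ of the function $v\mapsto Eg(v+\xi)$. These tensors are the Hermite coefficients of $g$. By Parseval's identity and (B),
$$\sum_{j\ge0}\frac{|T_j|^2}{j!}=Eg(\xi)^2\lesssim F(Q)^2.\tag{5}$$
Convexity gives $T_2\succeq0$. Gaussian integration by parts gives $T_2=E[\nabla g(\xi)\xi^T]$, so $\operatorname{tr}T_2=qF(Q)$ by homogeneity.

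For symmetric $B$, convexity also gives $g(\xi)-g(B\xi)\le\langle\nabla g(\xi),(I-B)\xi\rangle$. Therefore
$$F(Q)-F(Q^{1/2}B^2Q^{1/2})\le\operatorname{tr}\big(T_2(I-B)\big).$$
Take $B=(I-ww^T)^{1/2}$, for which $I-B\preceq ww^T$. We obtain $Y\le z^TT_2z/n$. By Step 1,
$$E(z^TT_2z)^2\lesssim(\operatorname{tr}T_2Q)^2\lesssim F(Q)^2,\tag{6}$$
which proves the first bound in (3).

Next take $B=(I+Q/n)^{-1/2}$, for which $I-B\preceq Q/(2n)$. We obtain
$$F(Q)-F(Q^\circ)\le\frac{\operatorname{tr}(T_2Q)}{2n}.\tag{7}$$

*Step 3: Hermite expansion.* For $0\le a<1$, the density of $\mathcal N(0,1-a)$ relative to $\mathcal N(0,1)$ has the $L^2$ expansion $\sum_j(-a/2)^j\mathrm{He}_{2j}/j!$. Applying this in the direction of $w$ gives
$$F(Q^\varphi)=\sum_{j\ge0}\frac{(-1/2)^j}{j!}\,\langle T_{2j},w^{\otimes2j}\rangle.\tag{8}$$
By (5), the series converges uniformly on $|w|^2\le1-\delta$, so it may be averaged term by term. The term $j=0$ is $F(Q)$.

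For $j=1$, the Cauchy–Schwarz inequality with (4) and (6) gives
$$\tfrac12E\,w^TT_2w\ge\frac{\operatorname{tr}(T_2Q)}{2n}-Kn^{-3/2}F(Q).\tag{9}$$

For $j\ge3$, use the relations
$$|Ew^{\otimes2j}|^2=E\langle w,w'\rangle^{2j},\qquad |\langle w,w'\rangle|\le1-\delta,\qquad (2j)!\le4^jj!^2 .$$
By Cauchy–Schwarz and (5), the sum of the averaged terms is at most, in absolute value and up to a constant,
$$F(Q)\Big(\sum_{j\ge3}E\langle w,w'\rangle^{2j}\Big)^{1/2}\lesssim F(Q)\big(n^{-6}E\langle z,z'\rangle^6\big)^{1/2}\lesssim n^{-3/2}F(Q).\tag{10}$$

*Step 4: the term $j=2$.* Independence of the entries of $\varphi$ gives
$$n^2E\langle T_4,w^{\otimes4}\rangle=3\langle T_4,Q\otimes Q\rangle+\langle T_4,U-V\rangle,$$
where
$$U=\sum_i(E\varphi_i^4-3)(Q^{1/2}e_i)^{\otimes4},\qquad V=E[\mathbf 1_{\mathcal E^c}z^{\otimes4}].$$
We have $|U|^2\lesssim\sum_{i,l}Q_{il}^4\le\|Q\|^2\operatorname{tr}Q^2\lesssim n$. Hölder's inequality and (4) give
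$$|V|^2\le\big(E\langle z,z'\rangle^6\big)^{2/3}\Pr(\mathcal E^c)^{2/3}\lesssim n^{4/3}.$$
Hence $|\langle T_4,U-V\rangle|\lesssim n^{2/3}F(Q)$.

For the remaining term, Cauchy–Schwarz would give only $nF(Q)$, which is not enough. Instead, integrate by parts once:
$$\langle T_4,Q\otimes Q\rangle=E\big[(\xi^TQ\xi-\operatorname{tr}Q)\,\langle\nabla g(\xi),Q\xi\rangle\big]-2\operatorname{tr}(T_2Q^2).$$
Because $\nu$ is a norm, $|\langle\nabla g(\xi),Q\xi\rangle|\le q\,\nu(\xi)^{q-1}\nu(Q\xi)$. By Hölder's inequality and (A), the right side has $L^2$ norm at most
$$q\|Q\|\,\big(Eg(\xi)^2\big)^{1/2}\lesssim F(Q).$$
Moreover, $\operatorname{Var}(\xi^TQ\xi)=2\operatorname{tr}Q^2\lesssim n$ and $\operatorname{tr}(T_2Q^2)\lesssim F(Q)$. Thus $|\langle T_4,Q\otimes Q\rangle|\lesssim\sqrt n\,F(Q)$, and
$$|E\langle T_4,w^{\otimes4}\rangle|\lesssim n^{-4/3}F(Q).\tag{11}$$

Combining (7)–(11) proves the second bound in (3). ∎

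### 4.2. From One Measurement to Many

The errors in Lemma 1 sum to $O(n^{-1/3})$ over $n$ rows. Since each gain $Y$ is nonnegative, its second moment suffices for an exponential bound.

**Lemma 2.** *Let $\delta,\kappa\in(0,1/2)$ and $\Gamma=(S^{-1}+I)^{-1}$. Assume $(1+\delta)^2\operatorname{tr}\Gamma\le(1-2\delta)n$ and $n\ge n_0$. Let $\varphi_1,\dots,\varphi_n$ be the rows of a $\beta$-admissible matrix. There are weights $\omega_j\ge0$, depending on these rows, such that*
$$R=\Big(S^{-1}+\kappa I+\sum_{j=1}^n\omega_j\varphi_j\varphi_j^T\Big)^{-1}$$
*satisfies $\operatorname{tr}R\le n$ and $F(R)\le(1+\delta)F(\Gamma)$ with probability at least $1-2e^{-cn}$. Here $c>0$ and $n_0$ depend only on $\delta,\kappa,\beta,q$.*

*Proof.* Start from $R_0=(S^{-1}+(1+\kappa)I)^{-1}\preceq\Gamma$. For $1\le j\le n$, define
$$Q_j=(R_{j-1}^{-1}-I/n)^{-1},\qquad R_j=Q_j^{\varphi_j}.$$
Thus $R_{j-1}=Q_j^\circ$. By the Sherman–Morrison formula and induction,
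$$R_j^{-1}=S^{-1}+\Big(\kappa+1-\frac jn\Big)I+\sum_{l\le j}\omega_l\varphi_l\varphi_l^T .$$
Here $\omega_l=(n-\varphi_l^TQ_l\varphi_l)^{-1}$ if the indicator in Lemma 1 equals one, and $\omega_l=0$ otherwise. We take $R=R_n$.

Both $Q_j^{-1}$ and $R_j^{-1}$ dominate $S^{-1}+\kappa I\succeq\kappa\Gamma^{-1}$. Consequently, for $n\ge n_0$,
$$\|Q_j\|\le\kappa^{-1},\qquad F(Q_j)\le\kappa^{-q/2}F(\Gamma),\qquad Q_j\preceq\Big(1-\frac1{\kappa n}\Big)^{-1}R_{j-1}\preceq(1+\delta)R_{j-1}.\tag{12}$$

Let $E_j$ denote expectation given $\varphi_1,\dots,\varphi_{j-1}$. Put
$$J_j=\mathbf 1\{\operatorname{tr}Q_j\le(1-2\delta)n\},\qquad Y_j=F(Q_j)-F(R_j),\qquad Z_j=J_j(E_jY_j-Y_j).$$
The indicator $J_j$ is determined by the previous rows. We have $e^{-t}\le1-t+t^2/2$ for $t\ge0$. Together with Lemma 1 and (12), this gives
$$E_je^{\theta Z_j}\le\exp\big(K\theta^2F(\Gamma)^2/n^2\big)\qquad(\theta\ge0).$$
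The maximal inequality for nonnegative supermartingales, optimized over $\theta$, now shows that
$$\max_{j\le n}\sum_{l\le j}Z_l\le\frac\delta2F(\Gamma)$$
with probability at least $1-e^{-cn}$. On this event, whenever $J_1=\dots=J_j=1$, (3) yields
$$F(R_j)-F(R_0)=\sum_{l\le j}\big(F(Q_l)-F(Q_l^\circ)-Y_l\big)\le\Big(\frac\delta2+Kn^{-1/3}\Big)F(\Gamma)\le\delta F(\Gamma).\tag{13}$$

Apply this argument both to $F$ and to the trace, and intersect the two events. By (12), $J_1=1$. If $J_1=\dots=J_j=1$ with $j<n$, then (12) and the trace version of (13) give
$$\operatorname{tr}Q_{j+1}\le(1+\delta)^2\operatorname{tr}\Gamma\le(1-2\delta)n,$$
so $J_{j+1}=1$. Hence (13) holds at $j=n$ for both functionals. ∎

### 4.3. From a Null Space Property to the Optimal Decoder

It remains to remove the artificial term $\kappa I$. A few reserved rows do this through the following null space property, proved by Mendelson's small-ball method [14].

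**Lemma 3.** *Let $\Psi$ be a $\beta$-admissible $\ell\times N$ matrix, and fix $R\succ0$. With probability at least $1-e^{-c\ell}$,*
$$|u|^2\le K_0\,\frac{\operatorname{tr}R}{\ell}\;u^TR^{-1}u\qquad\text{for all }u\in\mathrm{Null}(\Psi),$$
*where $c>0$ and $K_0\ge1$ depend only on $\beta$.*

*Proof.* Let $\psi_j$ be the rows of $\Psi$, and let $\chi(t)=\min(|t|,1)$. By the Paley–Zygmund inequality, $E\chi(\langle\psi_j,u\rangle)\ge c_0(\beta)>0$ for every unit vector $u$. Put
$$K_0=64/c_0^2,\qquad b=\frac{\ell}{K_0\operatorname{tr}R},\qquad \mathcal T=\{u:|u|=1,\ u^TR^{-1}u\le b\}.$$
If $\mathcal T$ is empty, there is nothing to prove. Otherwise define
$$W=\sup_{u\in\mathcal T}\sum_j\big[E\chi(\langle\psi_j,u\rangle)-\chi(\langle\psi_j,u\rangle)\big].$$
Symmetrization and contraction [13], with independent signs $\epsilon_j$, give
$$EW\le2\sqrt b\,E\Big|R^{1/2}\sum_j\epsilon_j\psi_j\Big|\le2\sqrt{b\,\ell\operatorname{tr}R}=c_0\ell/4 .$$
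Changing one row changes $W$ by at most one. By the bounded differences inequality, $W\le c_0\ell/2$ with probability at least $1-e^{-c_0^2\ell/8}$. A null vector in $\mathcal T$ would force $W\ge c_0\ell$, so on this event there is none. ∎

*Proof of Theorem 1.* Rescale $S$ so that $\gamma_m=1$. Then $\Gamma_m=\Gamma$ and $\operatorname{tr}\Gamma=m$. We may assume that $M$ exceeds a constant depending on $\varepsilon,q,\beta$, since otherwise the claim is vacuous for small $c$. Set
$$\delta=\varepsilon/6,\qquad\kappa=\delta^2/K_0,\qquad\ell=\lceil\delta M\rceil,\qquad n=M-\ell\ge(1-2\delta)M .$$
Since $(1+\delta)^2(1-6\delta)\le(1-2\delta)^2$, Lemma 2 applies to the first $n$ rows. Condition on these rows, and apply Lemma 3 to the last $\ell$ rows and the resulting $R$. Both conclusions hold with probability at least $1-3e^{-cM}$.

On that event $\operatorname{tr}R/\ell\le1/\delta$. Hence every $u\in\mathrm{Null}(\Phi)$ satisfies
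$$u^TR^{-1}u=u^TS^{-1}u+\kappa|u|^2\le u^TS^{-1}u+\delta\,u^TR^{-1}u .$$
By (1), $\Sigma_\eta\preceq(1-\delta)^{-1}R$. Therefore
$$F(\Sigma_\eta)^{1/q}\le(1-\delta)^{-1/2}(1+\delta)^{1/q}F(\Gamma)^{1/q}\le(1+\varepsilon)F(\Gamma)^{1/q}.\qquad∎$$

## 5. Lower Bounds for Gaussian Matrices

This section shows that the benchmark of Theorem 1 is the right one for each individual covariance and norm. The argument rests on the exact law of the error.

**Proposition 1.** *Let $\Phi$ be standard Gaussian, with $M<N$. Averaged over $\Phi$, the law of $\eta$ has density $h(u)/|u|^{M+1}$ relative to $\mathcal N(0,S)$, where*
$$h(u)=E\,\big|u\wedge S^{1/2}\xi_1\wedge\dots\wedge S^{1/2}\xi_M\big|$$
*and the $\xi_j$ are independent standard Gaussian vectors. In particular, $h$ is a seminorm.*

Here the norm of the wedge product is the volume of the parallelotope spanned by its factors.

*Proof.* For $s>0$, the law $\mathcal N(0,(S^{-1}+\Phi^T\Phi/s)^{-1})$ has density
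$$\det(I+\Phi S\Phi^T/s)^{1/2}\,e^{-|\Phi u|^2/(2s)}$$
relative to $\mathcal N(0,S)$. As $s\to0$, this law converges weakly to $\mathcal N(0,\Sigma_\eta)$.

Fix $u\ne0$ and average over $\Phi$. The exponential factor changes the variance of each row in the direction $u$ to $s/(s+|u|^2)$. The averaged density is therefore
$$(s+|u|^2)^{-M/2}\,E\det(sI+\Phi L_sSL_s\Phi^T)^{1/2},$$
where $L_s$ multiplies $u$ by $\sqrt{s/(s+|u|^2)}$ and fixes $u^\perp$. For $s\le1$, this density is bounded by a constant times $|u|^{-M}$, which is integrable because $M<N$. By dominated convergence, $\eta$ has density
$$|u|^{-M}\,E\det(\Phi L_0SL_0\Phi^T)^{1/2},$$
where $L_0$ is the projector onto $u^\perp$.

The matrices $S^{1/2}L_0S^{1/2}$ and $L_0SL_0$ have the same eigenvalues. Hence the last expectation equals
$$E\big|L_0S^{1/2}\xi_1\wedge\dots\wedge L_0S^{1/2}\xi_M\big|=h(u)/|u|.\qquad∎$$

**Theorem 2.** *Let $\Phi$ be standard Gaussian, and let $M+1<m<N$. For every $S$, every norm and every $r\ge0$,*
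$$\Pr_{x,\Phi}\big(\|\eta\|_X>r\big)\ge\Big(1-\frac{2(M+1)}{(m-M-1)^2}\Big)\Pr\big(\|\zeta_m\|_X>r\big).\tag{14}$$

*Proof.* Let $\mu$ be the probability measure with density proportional to $|u|^{-(M+1)}$ relative to $\mathcal N(0,S)$. We have
$$|u|^{-(M+1)}\propto\int_0^\infty t^{(M-1)/2}e^{-t|u|^2/2}\,dt .$$
Thus $\mu$ is a mixture of the Gaussian laws $\mu_t=\mathcal N(0,(S^{-1}+tI)^{-1})$, in which $\tau=\log t$ has density
$$\pi(\tau)\propto e^{(M+1)\tau/2}\det(I+e^\tau S)^{-1/2}.$$

Let $f=\mathbf 1\{\|\cdot\|_X>r\}$. By Proposition 1, the left side of (14) equals $\mu(fh)/\mu(h)$.

Royen's theorem [16] states that two symmetric convex sets are nonnegatively correlated under any centered Gaussian measure. The same then holds for their complements. Integrating over the level sets of $h$ gives $\mu_t(fh)\ge\mu_t(f)\mu_t(h)$. By (A), both $\mu_t(f)$ and $\mu_t(h)$ are nonincreasing in $t$, so they are nonnegatively correlated under $\pi$. Hence
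$$\Pr(\|\eta\|_X>r)\ge\mu(f).$$

Now let $D(\tau)=\sum_i e^\tau\lambda_i/(1+e^\tau\lambda_i)$. Then $\pi'=(M+1-D)\pi/2$ and $0\le D'\le D$. The density $\pi$ decays exponentially at both ends, so integration by parts gives
$$E_\pi D=M+1,\qquad \operatorname{Var}_\pi D=2E_\pi D'\le2(M+1).$$
By Chebyshev's inequality, $D\le m$ with probability at least $1-2(M+1)/(m-M-1)^2$. When $D\le m$, we have $t\le1/\gamma_m$, and (A) gives $\mu_t(f)\ge\Pr(\|\zeta_m\|_X>r)$. ∎

Take $m=(1+\varepsilon)M<N$. Integrating (14) gives
$$E\|\eta\|_X^q\ge(1-o(1))\,E\|\zeta_m\|_X^q\qquad(M\to\infty).$$
This bound is not caused by rare matrices. Indeed, (14) also applies after truncating $\|\cdot\|_X^q$ at $L\,E\|\zeta_m\|_X^q$, and by (B) the truncation loses at most a fraction $K_q/L$ of the right side. Theorems 1 and 2 therefore place the error, up to factors $1\pm\varepsilon$, between the denoising errors with $(1+\varepsilon)M$ and $(1-\varepsilon)M$ degrees of freedom.

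## 6. Instance Optimality with the Optimal Constant

For $p\ge1$ and $\rho>0$, define
$$C_p(\rho)=\sup_{0<a<1}\,(1-a)^{p/2}\big(1+\rho\,a^{1-p/2}\big).$$
This quantity is finite exactly when $p\le2$.

**Theorem 3.**

*(i) Let $1\le p\le2$, $0<\varepsilon<1$ and $1\le k<m=(1-\varepsilon)M$. For every $S$ and every $\beta$-admissible $\Phi$, with probability at least $1-3e^{-cM}$,*
$$E_x\|x-\Delta(\Phi x)\|_p^p\le(1+\varepsilon)^p\,C_p\Big(\frac k{m-k}\Big)\,\sigma_k(\{x\})_p^p ,$$
*where $c=c(\varepsilon,p,\beta)>0$.*

*(ii) Let $p\ge1$ and $0<C<C_p(\rho)$. Let $k\to\infty$ with $k/(M-k)\to\rho$. There are dimensions $N=O(k)$ with the following property. For any sequence of distributions of $M\times N$ matrices, there are Gaussian models such that, with probability tending to one over $\Phi$, every decoder $\Delta'$ satisfies*
$$E_x\|x-\Delta'(\Phi x)\|_p^p>C\,\sigma_k(\{x\})_p^p .$$

*Proof.* (i) Put $r=p/2$, $\rho=k/(m-k)$ and $a_i=\lambda_i/(\lambda_i+\gamma_m)$. In the PCA basis, the coordinates of $\zeta_m$ have variances $\gamma_ma_i$. Those of $x$ have variances $\gamma_ma_i/(1-a_i)$.

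Since $\sum_ia_i=m$ and $a_i<1$,
$$\sum_{i\le k}a_i^r\le k\le\rho\sum_{i>k}a_i .$$
It follows that
$$\sum_ia_i^r\le\sum_{i>k}(a_i^r+\rho a_i)\le C_p(\rho)\sum_{i>k}\Big(\frac{a_i}{1-a_i}\Big)^r .$$
Thus $E\|\zeta_m\|_p^p\le C_p(\rho)\,\sigma_k(\{x\})_p^p$. Apply Theorem 1 with $q=p$.

(ii) As in the MSE lower bound of [8], we use a two-level spectrum in a random basis. Choose $a\in(0,1)$ and $C'$ such that
$$C<C'<v:=(1-a)^{p/2}(1+\rho a^{1-p/2}).$$
Take $k$ eigenvalues equal to $k$, followed by $\lceil(M-k)/a\rceil$ eigenvalues equal to one. Put $m=M+1+M^{2/3}$, which is less than $N$ for large $k$.

Definition 1 gives $\gamma_m\to(1-a)/a$. The first $k$ variances of $\zeta_m$ therefore tend to $(1-a)/a$, and the others tend to $1-a$. The ratio of the two block sizes tends to $\rho a$. By the law of large numbers,
$$\|\zeta_m\|_p^p\big/\sigma_k(\{x\})_p^p\to v\quad\text{in probability}.$$
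For Gaussian $\Phi$, Theorem 2 then shows that
$$\Pr\big(\|\eta\|_p^p>C'\sigma_k(\{x\})_p^p\big)\to1.\tag{15}$$

Now let $\Phi$ have any distribution. If its rank is below $M$, enlarge its row space to dimension $M$, which can only reduce the error. Draw the PCA basis uniformly from the orthogonal group, independently of $\Phi$. In PCA coordinates, the row space is then uniformly distributed, as it is for a Gaussian matrix. The law of $\eta$ depends on $\Phi$ only through this row space. Hence (15) holds on average over the basis, and so it holds for some deterministic sequence of bases.

For these bases, the probability in (15), conditional on $\Phi$, tends to one in probability. By (A), this conditional probability is at least as large for every other decoder. Since $C'>C$, the claim follows. ∎

Letting $k\to\infty$ and then $\varepsilon\to0$ identifies $C_p(k/(M-k))$ as the optimal constant. For $p>2$, no constant independent of $N$ exists. For $p=2$, we recover $C_2(\rho)=1+\rho$, the large-$k$ form of the Gaussian bound in [8, 10], now with overwhelming probability for all admissible matrices.

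In $\ell_1$, the norm of the theorem in [18],
$$C_1(\rho)=\sqrt{1-s^2}\,(1+\rho s),\qquad s=\frac{\sqrt{1+8\rho^2}-1}{4\rho}.$$
Some values are listed below.

| $M/k$ | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|
| Optimal $\ell_1$ constant | 1.76 | $3\sqrt3/4\approx1.30$ | 1.10 | 1.03 |
| Optimal MSE constant | 3 | 2 | 1.5 | 1.25 |

Since $C_1(\rho)=1+\rho^2/2+O(\rho^4)$, a factor $1+\alpha$ with small $\alpha$ costs about $k/\sqrt{2\alpha}$ measurements in $\ell_1$, against about $k/\alpha$ for the MSE. The same exponents appear, up to logarithmic factors, in worst-case sparse recovery [15].

Compared with [18, 19], the constant no longer grows with $k$, the decay hypothesis is gone, and the failure probability does not involve $N$. Any oversampling ratio $M/k>1$ is allowed.

We have not optimized $c$, but the exponential order of the failure probability cannot be improved for Bernoulli matrices. Take $S$ diagonal and $k\ge2$. With probability $2^{-M}$, the first two columns of $\Phi$ coincide. The error is then at least of order $\sqrt{\lambda_2}$, however small the tail of the spectrum is.
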